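\documentclass[12pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}

\swapnumbers
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\def\mA{\mathcal{A}}
\def\mF{\mathcal{F}}
\def\mP{\mathcal{P}}
\def\mM{\mathcal{M}}
\def\mN{\mathcal{N}}

\title{Short proofs of the sharp asymmetry bounds for Marshall,
maxmin and reflected maxmin copulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\noindent{\bf Abstract}. The non-exchangeability of a bivariate copula $C$ at
a point $(x,y)$ is measured by $|C(x,y)-C(y,x)|$. Kokol Bukov\v sek, Ko\v sir,
Moj\v skerc and Omladi\v c found the largest value of this quantity, at every
point, for Marshall, maxmin and reflected maxmin copulas. They deduced the sharp
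uniform bounds $\frac4{27}$, $\frac4{27}$ and $3-2\sqrt2$, respectively. Their
proofs solve three optimization problems case by case. We prove the same three
theorems, attainment included, without solving these problems. The pointwise
upper bounds follow from a short lemma on tail monotonicity and, for maxmin
copulas, from adding two inequalities. The proof also shows that the Marshall
bound holds for every copula that is left tail decreasing in both variables, and
the reflected maxmin bound for every copula that is left tail increasing in both
variables.

\section{Introduction}

A copula is the part of a joint distribution that remains when the margins are
made uniform. Choosing a family of copulas for a model therefore decides which
kinds of dependence the model can express, and it is useful to know these limits
in advance.

Three families come from a system of two components, each exposed to a shock of
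its own and to a common shock. They are the Marshall copulas \cite{M}, the
maxmin copulas \cite{OR}, and the reflected maxmin (RMM) copulas \cite{KO}. The
two components need not play the same role, so these copulas need not be
exchangeable. The question is how far from exchangeable they can be.

For arbitrary copulas the answer is due to Klement and Mesiar \cite{KM} and to
Nelsen \cite{N}: the best uniform bound for $|C(x,y)-C(y,x)|$ is $\frac13$.
De Baets, De Meyer and Mesiar \cite{DDM} obtained $3-2\sqrt2$ under positive
quadrant dependence, and Durante and Papini \cite{DP1} obtained $\sqrt5-2$ under
negative quadrant dependence. Kokol Bukov\v sek, Ko\v sir, Moj\v skerc and
Omladi\v c then determined the best bound at each point of the unit square for
the three shock-model families \cite[Theorems 4.3, 5.6 and 6.3]{KKMO}. The
difficult part of their work consists of three upper estimates, proved in their
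appendix. Each takes one or two values of the generators as parameters and
maximizes a piecewise defined function of them, region by region.

We give a shorter proof of these three theorems. In all three families the ratio
$C(u,v)/u$ is monotone in $u$, which lets us compare $C(x,y)$ with $C(y,x)$
through the diagonal value $C(y,y)$. This comparison and the
Fr\'echet--Hoeffding bounds give the sharp estimates for Marshall and RMM
copulas. For maxmin copulas they settle one sign of $C(x,y)-C(y,x)$. For the
other sign we add two inequalities, and the values of the generators cancel.

No result of \cite{KKMO} is assumed, but we borrow from it. The extremal
families $C_\mu$, $D_\mu$ and $E_{\lambda,\mu}$ were found there, as were
identity \eqref{G} and the two parameters and initial estimates in the proof of
Lemma \ref{lem:mm}. Tail monotonicity is a classical notion (see \cite{EP} and
\cite[Section 5.2.2]{Nelsen}). Durante and Papini \cite{DP2,DP1} earlier bounded
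asymmetry under stronger conditions of the same kind, namely concavity or
convexity of the sections of a copula. Our contribution is Lemma \ref{lem:tail},
the observation that it gives the sharp bounds, and the cancellation in
Lemma \ref{lem:mm}.

Section \ref{sec:pre} fixes the notation and proves the lemma on tail
monotonicity. Section \ref{sec:qd}, which is not used later, recovers the
pointwise bounds of \cite{KKMO} for quadrant dependent copulas. Sections
\ref{sec:M}, \ref{sec:mm} and \ref{sec:rmm} treat Marshall, maxmin and RMM
copulas. Each of them contains an upper bound, an example attaining it, and the
resulting theorem.

\section{Preliminaries}\label{sec:pre}

A (bivariate) \emph{copula} is a distribution function on $[0,1]^2$ with uniform
margins. Every copula $C$ is nondecreasing and $1$-Lipschitz in each variable,
and it satisfies the Fr\'echet--Hoeffding bounds
$$(u+v-1)^+\le C(u,v)\le\min\{u,v\},$$
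where $r^+=\max\{r,0\}$. It is \emph{positive quadrant dependent} (PQD) if
$C(u,v)\ge uv$ everywhere, and \emph{negative quadrant dependent} (NQD) if
$C(u,v)\le uv$ everywhere. Its transpose is $C^T(u,v)=C(v,u)$.

Put $\Delta_C(x,y)=C(x,y)-C(y,x)$. The \emph{maximal asymmetry function} of a
family $\mA$ of copulas, and the corresponding uniform bound, are
$$d^*_{\mA}(x,y)=\sup_{C\in\mA}|\Delta_C(x,y)|,\qquad
\mu_\infty(\mA)=\sup_{x,y\in[0,1]}d^*_{\mA}(x,y).$$
The function $d^*_{\mA}$ is symmetric, and it vanishes on the diagonal and on
the boundary of the square. Its values for $0<x<y<1$ thus determine it
everywhere. \emph{Throughout the paper we assume that $0<x<y<1$} and write
$$t=y-x,\qquad z=1-y,\qquad m=\max\{x,z\},\qquad n=\min\{x,z\}.$$
In particular, $x+t+z=1$ and $xy=x-xz$. We abbreviate $\Delta_C(x,y)$ to
$\Delta_C$ and note that $\Delta_{C^T}=-\Delta_C$.

The Fr\'echet--Hoeffding bounds place both $C(x,y)$ and $C(y,x)$ in $[x-n,x]$.
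Both lie in $[x-xz,x]$ if $C$ is PQD, and in $[x-n,x-xz]$ if $C$ is NQD. Hence
\begin{align}
|\Delta_C|&\le xz &&\text{if $C$ is PQD},\label{pqd}\\
|\Delta_C|&\le n-xz=\min\{xy,(1-x)z\} &&\text{if $C$ is NQD}.\label{nqd}
\end{align}

We call $C$ \emph{left tail decreasing} (LTD) if $u\mapsto C(u,v)/u$ is
nonincreasing on $(0,1]$ for every $v$, and \emph{left tail increasing} (LTI) if
this function is nondecreasing for every $v$. If $C^T$ has the same property, we
say that it holds \emph{in both variables}. Comparison with $u=1$ shows that LTD
copulas are PQD and that LTI copulas are NQD.

\begin{lemma}\label{lem:tail}
Let $C$ be a copula.
\begin{description}
\item[(a)] If $C$ is LTD, then $-\Delta_C\le xt/y$.
\item[(b)] If $C$ is LTI, then $\Delta_C\le nt/y$.
\end{description}
\end{lemma}

\begin{proof}
(a) We have $C(x,y)\ge\frac xy\,C(y,y)\ge\frac xy\,C(y,x)$, and therefore
$$-\Delta_C\le\frac ty\,C(y,x)\le\frac{xt}y.$$
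(b) We have $C(x,y)\le\frac xy\,C(y,y)\le\frac xy\,(C(y,x)+t)$, the last step by
the Lipschitz property, and therefore
\[
\Delta_C\le\frac ty\,\bigl(x-C(y,x)\bigr)\le\frac{nt}y.\qedhere
\]
\end{proof}

\section{Positive and negative quadrant dependent copulas}\label{sec:qd}

Let $\mP$ and $\mN$ be the families of PQD and of NQD copulas. The two formulas
below are those of \cite[Theorems 3.1 and 3.2]{KKMO}. We attain them with
different copulas, supplied by a standard result \cite[Theorem 3.2.3]{Nelsen}:
if $(a,b)\in(0,1)^2$ and $C$ is a copula with $C(a,b)=\theta$, then
\begin{align*}
C_U(u,v)&=\min\{u,\ v,\ \theta+(u-a)^++(v-b)^+\},\\
C_L(u,v)&=\max\{0,\ u+v-1,\ \theta-(a-u)^+-(b-v)^+\}
\end{align*}
are copulas, and $C_L\le C\le C_U$. These copulas were also applied to asymmetry
in \cite{KKMO2}.

\begin{theorem}\label{thm:qd}
For $0<x<y<1$ we have
\begin{align*}
d^*_{\mP}(x,y)&=\min\{x(1-y),\ y-x\},\\
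d^*_{\mN}(x,y)&=\min\{xy,\ (1-x)(1-y),\ y-x\},
\end{align*}
and both suprema are attained.
\end{theorem}

\begin{proof}
Both $C(x,y)$ and $C(y,x)$ lie between $C(x,x)$ and $C(x,x)+t$, so
$|\Delta_C|\le t$. With \eqref{pqd} and \eqref{nqd} this gives the upper bounds.

Now apply the quoted result to the copula $uv$. For $(a,b)=(y,x)$ we get a PQD
copula $C_U$ with $C_U(y,x)=xy$ and $C_U(x,y)=\min\{x,xy+t\}$, so that
$\Delta_{C_U}=\min\{xz,t\}$. For $(a,b)=(x,y)$ we get an NQD copula $C_L$ with
$C_L(x,y)=xy$ and $C_L(y,x)=\max\{x-n,xy-t\}$, so that
$\Delta_{C_L}=\min\{n-xz,t\}$.
\end{proof}

\begin{remark}
For fixed $t$ both functions are largest when $x=z$. There they equal
$\min\{\frac14(1-t)^2,t\}$ and $\min\{\frac14(1-t^2),t\}$. Each minimum is
largest when its two entries agree, which gives the constants
$\mu_\infty(\mP)=3-2\sqrt2$ and $\mu_\infty(\mN)=\sqrt5-2$ of \cite{DDM,DP1}.
\end{remark}

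\section{Marshall copulas}\label{sec:M}

The family $\mM$ of \emph{Marshall copulas} \cite{M} consists of the copulas
$$C(u,v)=\min\{vf(u),\ ug(v)\}.$$
Here $f,g\colon[0,1]\to[0,1]$ are any nondecreasing functions that fix $0$ and
$1$ and for which $f(u)/u$ and $g(u)/u$ are nonincreasing on $(0,1]$. Define
$$F(x,y)=\min\Bigl\{xz,\ \frac{xt}y\Bigr\}=x(1-s),\qquad\text{where }
s=\max\Bigl\{y,\ \frac xy\Bigr\}.$$

\begin{lemma}\label{lem:M}
Every Marshall copula is LTD in both variables. Every copula $C$ that is LTD in
both variables satisfies $|\Delta_C|\le F(x,y)\le\frac4{27}$.
\end{lemma}

\begin{proof}
For a Marshall copula the ratio $C(u,v)/u=\min\{vf(u)/u,\,g(v)\}$ is
nonincreasing in $u$, and transposition only interchanges $f$ and $g$. This
proves the first claim. The inequality $|\Delta_C|\le F(x,y)$ follows from
\eqref{pqd} and from Lemma \ref{lem:tail}(a), applied to $C$ and to $C^T$.
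Finally, $x=y\cdot\frac xy\le s^2$, so $F(x,y)\le s^2(1-s)\le\frac4{27}$.
\end{proof}

\begin{example}\label{ex:M}
Let $\mu\in(0,1)$. The generators given on $(0,1]$ by $f(u)=\max\{u,\mu\}$ and
$g(u)=1$ define the Marshall copula
$$C_\mu(u,v)=\min\{u,\ v\max\{u,\mu\}\}.$$
For $\mu=x/y$ we get $C_\mu(x,y)=x$ and $C_\mu(y,x)=xs$. Hence
$\Delta_{C_\mu}=F(x,y)$.
\end{example}

\begin{theorem}\label{thm:M}
For $0<x<y<1$ we have
$$d^*_{\mM}(x,y)=\begin{cases}
x(1-y) & \text{if } x\le y^2,\\
\frac xy(y-x) & \text{if } x\ge y^2,
\end{cases}$$
and the supremum is attained. Moreover, $\mu_\infty(\mM)=\frac4{27}$, and this
value is attained by $C_{2/3}$.
\end{theorem}

\begin{proof}
Lemma \ref{lem:M} and Example \ref{ex:M} give $d^*_{\mM}=F\le\frac4{27}$. This
is the stated function, because $s=y$ exactly when $x\le y^2$. At
$(x,y)=(\frac49,\frac23)$ we have $x/y=\frac23$ and $F(x,y)=\frac4{27}$.
\end{proof}

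\begin{remark}
The same proof gives Theorem \ref{thm:M} for the family of all copulas that are
LTD in both variables.
\end{remark}

\section{Maxmin copulas}\label{sec:mm}

The family $\mM^m$ of \emph{maxmin copulas} \cite{OR} consists of the copulas
\begin{equation}\label{maxmin}
\begin{split}
C(u,v)&=\min\{u,\ \phi(u)v-\phi(u)\psi(v)+u\psi(v)\}\\
&=\min\{u,\ uv+(\phi(u)-u)(v-\psi(v))\}.
\end{split}
\end{equation}
Here $\phi,\psi\colon[0,1]\to[0,1]$ are any nondecreasing functions that fix $0$
and $1$ and for which
$$\phi^*(u)=\frac{\phi(u)}u\qquad\text{and}\qquad
\psi_*(v)=\frac{1-\psi(v)}{v-\psi(v)}$$
are nonincreasing on $(0,1]$. By convention $\psi_*(1)=1$, and
$\psi_*(v)=\infty$ if $\psi(v)=v<1$. Both $\phi^*$ and $\psi_*$ are then at
least $1$, so $\phi(u)\ge u$ and $\psi(v)\le v$. Define
\begin{equation}\label{G}
G(x,y)=\min\Bigl\{xz,\ \frac{mt}{m+t}\Bigr\}=\max\{F(x,y),\ F(1-y,1-x)\}.
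\end{equation}
To see the second equality, note that $F(x,y)=\min\{xz,\frac{xt}{x+t}\}$, that
$F(1-y,1-x)=\min\{xz,\frac{zt}{z+t}\}$, and that $\frac{rt}{r+t}$ increases with
$r>0$.

\begin{lemma}\label{lem:mm}
Every maxmin copula $C$ satisfies $|\Delta_C|\le G(x,y)$.
\end{lemma}

\begin{proof}
The ratio $C(u,v)/u=\min\{1,\,v+(\phi^*(u)-1)(v-\psi(v))\}$ is nonincreasing in
$u$, so $C$ is LTD. By \eqref{pqd} and Lemma \ref{lem:tail}(a) we have
$|\Delta_C|\le xz$ and $-\Delta_C\le\frac{xt}{x+t}\le\frac{mt}{m+t}$. It remains
to show that $\Delta_C\le\frac{mt}{m+t}$.

Put $a=\phi(y)-y\in[0,z]$ and $b=x-\psi(x)\in[0,x]$. Since $xy+ab\le xy+xz<y$,
formula \eqref{maxmin} gives $C(y,x)=xy+ab$. Since $\phi$ and $\psi$ are
nondecreasing, we have $\phi(x)-x\le a+t$ and $y-\psi(y)\le b+t$. Thus $C(x,y)$
is at most $xy+(a+t)(b+t)$, and it is also at most $x=xy+xz$. Subtracting
$C(y,x)$ from these two bounds yields
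\begin{align*}
\Delta_C&\le(a+t)(b+t)-ab=t\,(t+a+b),\\
\Delta_C&\le xz-ab=x(z-a)+a(x-b)\le m\,(x+z-a-b).
\end{align*}
Divide the first line by $t$ and the second by $m$, and add:
$$\Delta_C\Bigl(\frac1t+\frac1m\Bigr)\le x+t+z=1.$$
This is the required inequality.
\end{proof}

\begin{example}\label{ex:mm}
Let $\mu\in(0,1)$. Take $\phi(u)=\max\{u,\mu\}$ for $u>0$ and $\psi(v)=0$ for
$v<1$. These generators are admissible, with $\psi_*(v)=1/v$, and
\eqref{maxmin} gives the copula $C_\mu$ of Example \ref{ex:M}. So the value
$F(x,y)$ is attained in $\mM^m$.

Next take $\phi(u)=1$ for $u>0$ and $\psi(v)=\min\{v,1-\mu\}$ for $v<1$. These
are admissible as well, with $\psi_*(v)=\mu/(v-1+\mu)^+$, and they generate
$$D_\mu(u,v)=\min\{u,\ uv+(1-u)(v-1+\mu)^+\}.$$
Choose $\mu=z/(1-x)$. Then $(1-x)(\mu-z)=xz$, so $D_\mu(x,y)=x$, while
$D_\mu(y,x)=xy+z(x-1+\mu)^+$. As $1-\mu=t/(z+t)$, we obtain
$$\Delta_{D_\mu}=z\min\{x,\ 1-\mu\}=F(1-y,1-x).$$
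\end{example}

\begin{theorem}\label{thm:mm}
For $0<x<y<1$ we have
$$d^*_{\mM^m}(x,y)=\begin{cases}
\frac xy(y-x) & \text{if } x\ge\max\{1-y,\ y^2\},\\[1mm]
\frac{1-y}{1-x}(y-x) & \text{if } y\le\min\{1-x,\ 2x-x^2\},\\[1mm]
x(1-y) & \text{if } y\ge\min\{\sqrt x,\ 2x-x^2\},
\end{cases}$$
and the supremum is attained. Moreover, $\mu_\infty(\mM^m)=\frac4{27}$, and this
value is attained by $C_{2/3}$ and by $D_{2/3}$.
\end{theorem}

\begin{proof}
Lemma \ref{lem:mm}, Example \ref{ex:mm} and \eqref{G} give $d^*_{\mM^m}=G$. The
stated formula is $G$ written out by means of the equivalences
$$m=x\iff x\ge1-y,\qquad xz\le\frac{xt}y\iff x\le y^2,$$
$$xz\le\frac{zt}{1-x}\iff y\ge2x-x^2.$$
By \eqref{G} and Lemma \ref{lem:M} we have $G\le\frac4{27}$. The copula
$C_{2/3}$ attains this value at $(\frac49,\frac23)$, and $D_{2/3}$ attains it at
$(\frac13,\frac59)$.
\end{proof}

\section{Reflected maxmin copulas}\label{sec:rmm}

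Let $\mF$ be the set of functions $f\colon[0,1]\to[0,1]$ such that
$f(0)=f(1)=0$, the sum $u+f(u)$ is nondecreasing, and $f(u)/u$ is nonincreasing
on $(0,1]$. The family $\mM^{m\sigma}$ of \emph{RMM copulas} \cite{KO} consists
of the copulas
$$C(u,v)=\bigl(uv-f(u)g(v)\bigr)^+,\qquad f,g\in\mF.$$
Define
$$H(x,y)=\min\Bigl\{n-xz,\ \frac{nt}y\Bigr\}.$$

\begin{lemma}\label{lem:rmm}
Every RMM copula is LTI in both variables. Every copula $C$ that is LTI in both
variables satisfies $|\Delta_C|\le H(x,y)\le3-2\sqrt2$.
\end{lemma}

\begin{proof}
For an RMM copula the ratio $C(u,v)/u=(v-g(v)f(u)/u)^+$ is nondecreasing in $u$,
and transposition only interchanges $f$ and $g$. This proves the first claim.
The inequality $|\Delta_C|\le H(x,y)$ follows from \eqref{nqd} and from Lemma
\ref{lem:tail}(b), applied to $C$ and to $C^T$. Finally, put $w=1-n$. Then
$x\ge1-w$ and $y\le w$, so
\[
\frac{nt}y=n\Bigl(1-\frac xy\Bigr)\le(1-w)\Bigl(2-\frac1w\Bigr)
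=3-2w-\frac1w\le3-2\sqrt2.\qedhere
\]
\end{proof}

\begin{example}\label{ex:rmm}
For $\lambda,\mu\in(0,1]$ let $f$ and $g$ vanish at $0$ and be given on $(0,1]$
by
$$f(u)=\min\{u/\lambda,\ 1\}-u,\qquad g(u)=\max\{u,\mu\}-u.$$
Both belong to $\mF$, so they generate an RMM copula $E_{\lambda,\mu}$. Choose
$\lambda=y$ and $\mu=n/z=\min\{x/z,1\}$, and note that $\mu\ge x$. Then
$$f(y)g(x)=z(\mu-x)=n-xz,\qquad
f(x)g(y)=\frac{xz}y(\mu-y)^+=\Bigl(\frac{xn}y-xz\Bigr)^+.$$
Since $xy+xz=x$ and $n\le x<y$, it follows that
$$E_{\lambda,\mu}(y,x)=x-n,\qquad
E_{\lambda,\mu}(x,y)=\min\Bigl\{x-xz,\ x-\frac{xn}y\Bigr\}.$$
Hence $\Delta_{E_{\lambda,\mu}}=H(x,y)$.
\end{example}

\begin{theorem}\label{thm:rmm}
For $0<x<y<1$ we have
$$d^*_{\mM^{m\sigma}}(x,y)=\begin{cases}
xy & \text{if } x\le y(1-y),\\[1mm]
\frac xy(y-x) & \text{if } y(1-y)\le x\le1-y,\\[1mm]
\frac{1-y}y(y-x) & \text{if } x\ge1-y,
\end{cases}$$
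and the supremum is attained. Moreover, $\mu_\infty(\mM^{m\sigma})=3-2\sqrt2$,
and this value is attained by $E_{\sqrt2/2,\,1}$.
\end{theorem}

\begin{proof}
Lemma \ref{lem:rmm} and Example \ref{ex:rmm} give
$d^*_{\mM^{m\sigma}}=H\le3-2\sqrt2$. Substituting $n=\min\{x,z\}$, we get
$$H(x,y)=\min\Bigl\{xy,\ (1-x)z,\ \frac{xt}y,\ \frac{zt}y\Bigr\}.$$
The second entry may be dropped, because $t/y=1-x/y\le1-x$. Also, $xy\le xt/y$
exactly when $x\le yz$, and $xt/y\le zt/y$ exactly when $x\le z$. This gives the
stated formula. At $y=\sqrt2/2$ and $x=1-y$ it takes the value $3-2\sqrt2$, and
the parameters in Example \ref{ex:rmm} are $\lambda=\sqrt2/2$ and $\mu=1$.
\end{proof}

\begin{remark}
The same proof gives Theorem \ref{thm:rmm} for the family of all copulas that
are LTI in both variables.
\end{remark}

\section{Conclusion}

The maximal asymmetry of Marshall and of RMM copulas is explained by tail
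monotonicity in both variables. At each point these two families already contain
a most asymmetric copula among all those with the same kind of tail
monotonicity. For maxmin copulas we used tail monotonicity in one variable only,
and the cancellation in Lemma \ref{lem:mm} took the place of the other.

We have not repeated the $L_p$ estimates of \cite{KKMO} or its description of
the shocks behind the extremal copulas. They concern the same bounds and the
same families $C_\mu$, $D_\mu$ and $E_{\lambda,\mu}$ as above, so they can now
be reached without the appendix of that paper.

\end{document}
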